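# Lower Bounds for Two Classes of Side Parallel Cutting Schemes for Minimum Multiway Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known algorithms for minimum multiway cut embed a graph in a simplex and cut the simplex at random. Shin optimized such cutting schemes over *side parallel cuts* (sparcs) and conjectured that sparcs attain the integrality gap for every number $k$ of terminals. That gap is now known to be at most 1.2787.

We show that two classes of sparc schemes cannot attain it when $k$ is large. In a *ball/corner scheme*, each sparc has either pairwise intersecting or pairwise disjoint slices. Such schemes are optimal for $k=3$. We prove that their maximum density is at least $9/7-o(1)$, where $9/7>1.2857$. The second class consists of schemes that use $o(\log k)$ distinct slice distances per cut. It contains Shin's schemes at any fixed discretization level, and we prove a lower bound of $\sqrt2-o(1)$ for it. The logarithm is tight: we construct a ball/corner scheme with $O(\log k)$ distances and maximum density at most 1.36. The conjecture for unrestricted sparcs remains open.

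# Chapter 1: Introduction

The relaxation of Călinescu, Karloff, and Rabani [6] turns minimum multiway cut into a geometric problem. One seeks a random partition of the simplex that cuts every segment at a low rate. The largest rate is the *maximum density* of the cutting scheme, and the smallest possible maximum density is the integrality gap of the relaxation [10].

A particularly simple partition slices off the vertices one at a time, each by a hyperplane parallel to the opposite face. This is a sparc. Shin [12] used a linear program to find good distributions over sparcs. He conjectured that they suffice for all $k$ [12, Conjecture 10], and proposed finding the optimal scheme by recognizing a pattern in the computed solutions.

In this work, we examine two patterns in those solutions and show that neither extends to an optimal scheme for large $k$.

## 1.1 Problem Definition

An instance of minimum multiway cut is a graph with nonnegative edge weights and $k$ terminals. We must remove edges of least total weight so that no two terminals remain connected.

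The relaxation places the nodes in the simplex $\Delta=\{x\in\mathbb R^k: x\ge0,\ \sum_i x_i=1\}$, with terminal $i$ at the vertex $e^i$. The length of a segment is half the $L_1$ distance between its endpoints, and the relaxation minimizes the weighted length of the edges. Its integrality gap $\tau_k^*$ is the worst ratio of the minimum cut to this value.

## 1.2 Prior Work

Călinescu et al. [6] obtained the ratio $3/2-1/k$ using sparcs with a single slice distance. Karger, Klein, Stein, Thorup, and Young [10] and Cheung, Cunningham, and Tang [8] showed that $\tau_3^*=12/11$. Karger et al. attained this value with sparcs and gave a sparc scheme of density 1.3438 for all $k$. They also noted that a single slice distance cannot beat $3/2$ in the limit. Shin [12] improved their computations for small $k$ by analyzing sparcs whose slices share one random offset.

Later algorithms for general $k$ also use cuts that are not sparcs [5, 11]. The best published ratio is 1.2787, due to Brakensiek, Huang, Potechin, and Zwick [3]. Lower bounds on the gap have risen through a series of works [9, 1, 2, 4] to the bound of 1.2325, for large $k$, of Chakarov and Makarychev [7]. To our knowledge, this was also the best lower bound for the two classes studied here.

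The closest work is that of Sharma and Vondrák [11]. They found the best ratio for exponential clocks mixed with single-distance sparcs. They also found the limit of any *analysis* of exponential clocks mixed with general sparcs that looks at only two coordinates. The latter does not bound the true density, because a third terminal may capture a segment before it is cut.

They explain informally why such captures are of limited use [11, Section 5]. The remaining mass may be spread over many small coordinates, as in the analysis of [10]. Capturing it then requires small slice distances, which are costly elsewhere. Our proofs make this trade-off quantitative. Averaging a small instance over random terminals, and weighting a simplex edge more heavily near its ends, both appear in [1].

## 1.3 Our Results

Our first result is that every ball/corner scheme has maximum density at least $9/7-o(1)$ as $k\to\infty$. Hence no such scheme is optimal for large $k$. This class contains the scheme of [6] and every sparc scheme for $k=3$. Apart from an event of probability below 0.002, it also contains Shin's scheme for $k=4$. The result follows from a bound for all sparc schemes, which weakens as a scheme mixes slice distances above and below $1/2$ within one cut.

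Our second result is that schemes with $o(\log k)$ distinct slice distances per sparc have maximum density at least $\sqrt2-o(1)$. For Shin's linear program, the same bound holds at every discretization level $d=o(k)$.

Finally, we give a ball/corner scheme with $O(\log k)$ distances and maximum density at most 1.36. So for any fixed target in $[1.36,\sqrt2)$, a sparc scheme needs $\Theta(\log k)$ distances, and this many suffice.

These are asymptotic bounds on density. They give no new numerical bounds for the values $k\le7$ computed in [12].

## 1.4 Presentation Overview

Chapter 2 fixes definitions and proves a lemma used in both lower bounds. Chapter 3 treats ball/corner schemes, and Chapter 4 treats schemes with few slice distances. Chapter 5 gives the construction. Chapter 6 describes what remains open.

# Chapter 2: Background

## 2.1 Density

A $k$-way cut of $\Delta$ assigns a label in $\{1,\dots,k\}$ to each point, giving label $i$ to $e^i$. A point of a segment is a *cut point* if the label is not constant near that point along the segment. A *cutting scheme* $P$ is a distribution over $k$-way cuts. Its maximum density $\tau_k(P)$ is the least $\tau$ such that every segment $s$ has at most $\tau|s|$ cut points in expectation.

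The following is needed only to conclude that a scheme is not optimal.

**Theorem 1 (Karger et al. [10]; Brakensiek et al. [3]).** *The minimum of $\tau_k(P)$ over all cutting schemes is $\tau_k^*$, and $\tau_k^*\le1.2787$ for every $k$.*

## 2.2 Side parallel cuts

A sparc consists of an ordering of the vertices and a *slice distance* $\rho_i\in(0,1]$ for each vertex $i$ except the last. In order, vertex $i$ *captures* all unassigned points with $x_i\ge\rho_i$. The last vertex receives what remains. Distance zero is excluded because it would not separate the vertices. A *sparc scheme* is a distribution over sparcs.

Call a sparc a *ball sparc* if $\rho_i+\rho_j\le1$ for every two slices, and a *corner sparc* if $\rho_i+\rho_j>1$ for every two slices. In the first case any two slices meet in $\Delta$, and in the second no two do. Ball sparcs are exactly those that cut each edge of the simplex once. A *ball/corner scheme* is any distribution over these two kinds. The distances may be correlated arbitrarily with each other and with the order.

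*Remark.* For $k=4$, Shin reports density $\tau=1.1494$ and corner cut probability $q=0.299$ [12, Table 3.1]. A corner cut has nine cut points on the six simplex edges, a ball sparc has six, and any other sparc has at least seven. So the other sparcs have probability at most $6\tau-6-3q$. Allowing for rounding in the table, this is below 0.002.

Call a slice *deep* if its distance is at most $1/2$, and *shallow* otherwise. For a sparc scheme $P$, draw a sparc and two distinct random slices of it. Let $\mu(P)$ be the probability that one is deep and the other shallow. A ball sparc has at most one shallow slice, and a corner sparc has at most one deep slice. Thus

$$\mu(P)\le \frac{2}{k-1}\qquad\text{for every ball/corner scheme }P. \tag{2.1}$$

We say that $P$ *uses at most $r$ distances* if each of its sparcs has at most $r$ distinct slice distances. The values may differ from one sparc to another.

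Shin's linear program at discretization level $d$ optimizes over mixtures of *uniform sparc ranges*. In these, every distance has the form $q_i/d+\rho$, where $q_i\in\{0,\dots,d-1\}$ and a single offset $\rho$ is uniform in $(0,1/d]$. They use at most $d$ distances.

## 2.3 Small slice distances

Relabeling the vertices at random does not increase the maximum density, and it preserves the properties above. We therefore assume that a scheme draws a sequence of distances and applies it to an independent, uniformly random ordering. We write $\tau=\tau_k(P)$. In proving lower bounds we may assume $\tau\le2$.

Of vertices 1 and 2, call the earlier the *leader* and the later the *follower*. With probability $1-2/k$ neither is last. In that case $t$ denotes the leader's slice distance and $u$ the follower's.

**Lemma 2.** *For $0<\delta\le1$ and $i\ne j$, the probability that $i$ precedes $j$ and $\rho_i\le\delta$ is at most $\tau\delta$.*

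*Proof.* On this event, the point $\delta e^i+(1-\delta)e^j$ has label $i$. So the segment joining it to $e^j$, which has length $\delta$, is cut. □

# Chapter 3: Lower Bounding Ball/Corner Schemes

Two shallow slices cut the edge between their vertices twice. In this chapter, we build weighted segments that make two deep slices equally expensive. One family charges the deep slices unless it has already been captured through its small coordinates. Another charges for the slices that can make such a capture.

## 3.1 The test segments

Let $k$ be large, let $N$ be an even integer within 2 of $k^{1/3}$, and put $\varepsilon=1/N$. Call a slice, or its vertex, *tiny* if its distance is at most $\varepsilon$. Set

$$a=\frac56,\qquad \beta(x)=\frac9{16}-\frac{3x}4,\qquad \Pi(x)=\int_0^x\beta(y)\,dy=\frac{x(9-6x)}{16}.$$

Note that $\Pi(1/2)=3/16$. We use three families of segments. Coordinates not mentioned are zero.

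**Family A** is the single edge from $e^1$ to $e^2$, with weight 1.

**Family B** has a segment $B_{i,j}$ for each $i\in\{1,2\}$ and $1\le j\le N/2$. Along it, $x_{3-i}=1-j\varepsilon$ is fixed, while $(x_i,x_3)$ moves from $(j\varepsilon,0)$ to $((j-1)\varepsilon,\varepsilon)$. Its weight $\beta_j$ is the average of $\beta$ on $[(j-1)\varepsilon,j\varepsilon]$. The total weighted length is $2\Pi(1/2)=3/8$.

**Family C** has a segment $C_M$ for each $M\in(0,1)$. On it, mass $M$ is split equally among the $\lceil MN\rceil$ vertices $3,\dots,\lceil MN\rceil+2$, and

$$x_1+x_2=1-M,\qquad 0\le x_1,x_2\le\tfrac12.$$

Its weight is $e^{aM}dM$. The total weighted length is

$$\int_0^{1/2}\!\!\int_0^{1/2}e^{a(1-x-y)}\,dx\,dy=\Big(\frac{e^{a/2}-1}{a}\Big)^2<0.385.$$

Let $X_A,X_B,X_C$ be the weighted numbers of cut points on the three families. By the definition of density,

$$\mathrm E[X_A]\le\tau,\qquad \mathrm E[X_B+X_C]\le0.76\,\tau. \tag{3.1}$$

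## 3.2 The cost of two deep slices

Condition on the sequence of distances and on the positions of vertices 1 and 2, and write $\mathrm E'$ for the conditional expectation. The other vertices fill the remaining $k-2$ positions uniformly at random.

Let $\lambda\varepsilon$ be the conditional probability that vertex 3 is tiny and precedes the leader. Define $\lambda'\varepsilon$ in the same way for the follower. Then $0\le\lambda\le\lambda'\le N$, and Lemma 2 gives

$$\mathrm E[\lambda']\le2\tau\le4. \tag{3.2}$$

In the next two lemmas, assume that neither vertex 1 nor vertex 2 is last and that $t,u\le1/2$.

**Lemma 3.**
$$\mathrm E'[X_B]\ge\beta(t)+\lambda\big(\tfrac38-\Pi(t)\big)+\lambda'\,\Pi(t)-\varepsilon(1+2\lambda').$$

*Proof.* Let $i$ be the leader and let $j_0=\lceil tN\rceil$. We consider three groups of segments.

- The leader captures the endpoint of $B_{i,j_0}$ with $x_3=0$, and not the other endpoint. So this segment is always cut.
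- If $j<j_0$, the leader captures no point of $B_{i,j}$. Vertex 3 cuts it whenever 3 is tiny and precedes the follower.
- Every other segment is cut whenever vertex 3 is tiny and precedes the leader.

Summing the weights gives

$$\mathrm E'[X_B]\ge\beta_{j_0}+\lambda'\,\Pi((j_0-1)\varepsilon)+\lambda\big(\tfrac38-\Pi(j_0\varepsilon)\big).$$

Both $\beta$ and $\Pi$ are 1-Lipschitz on $[0,1/2]$, and $\lambda\le\lambda'$. The claim follows. □

**Lemma 4.** *With an absolute constant in the error term,*

$$\mathrm E'[X_C]\ge\int_0^{1/2}e^{(a-\lambda)(1-t-y)}dy+\int_0^{t}e^{(a-\lambda')(1-u-y)}dy-O(k^{-1/3}\log k).$$

*Proof.* Fix $M$ and put $n=\lceil MN\rceil$. On $C_M$ the coordinates $3,\dots,n+2$ are at most $\varepsilon$. So their vertices can capture points of $C_M$ only if they are tiny.

We first bound the probability that none of these vertices is a tiny vertex preceding the leader. Put $q=\lambda\varepsilon$. Sampling $n$ positions with replacement produces a repetition with probability at most $N^2/(k-2)$. The probability in question is therefore at least $(1-q)^n-N^2/(k-2)$.

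Since $1-q\ge e^{-q}(1-q^2)$ and $z^2e^{-z}\le1$ for $z\ge0$,

$$(1-q)^n\ge e^{-qn}(1-nq^2)\ge e^{-qn}-\frac1n.$$

Since $n\le MN+1$ and $ze^{-z}\le 1$,

$$e^{-qn}\ge(1-q)e^{-qMN}\ge e^{-\lambda M}-\frac1{MN}.$$

So the probability is at least

$$e^{-\lambda M}-\min\Big(1,\frac2{MN}\Big)-\frac{N^2}{k-2}. \tag{3.3}$$

The same holds for the follower, with $\lambda'$ in place of $\lambda$.

For $y\in(0,1/2)$ and $M=1-t-y$, the segment $C_M$ contains the point with leader coordinate $t$ and follower coordinate $y$. This is a cut point unless an earlier tiny vertex captures it.

For $y\in(0,t)$ and $M=1-u-y$, the segment $C_M$ contains the point with leader coordinate $y$ and follower coordinate $u$. The leader does not capture it. So it is a cut point unless a tiny vertex preceding the follower captures it.

The two kinds of points have different leader coordinates, so their contributions add. Multiply (3.3) by $e^{aM}$ and integrate over each range. The error terms total $O(N^{-1}\log N+N^2/k)$. □

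## 3.3 Eliminating the tiny slices

Raising $\lambda$ or $\lambda'$ lowers the bound in Lemma 4 and raises the main terms in Lemma 3. We now show that their sum stays large.

**Lemma 5.** *For all $t,u\in(0,1/2]$ and all real $\lambda,\lambda'$,*

$$\beta(t)+\left[\int_0^{1/2}e^{(a-\lambda)(1-t-y)}dy+\lambda\big(\tfrac38-\Pi(t)\big)\right]+\left[\int_0^{t}e^{(a-\lambda')(1-u-y)}dy+\lambda'\,\Pi(t)\right]\ge1.368.$$

*Proof.* Let $h(\theta)=\theta(1-\ln\theta)$. This function is concave, and

$$h(1)=1,\qquad h(11/12)>h(3/2)>0.891,\qquad h(1/2)>0.846.$$

The tangent to $e^z$ at $z=\ln\theta$ gives $e^z\ge h(\theta)+\theta z$.

Let $I$ be an interval of length $\ell>0$ with midpoint $m>0$, and let $p>0$. Apply Jensen's inequality, and then the tangent bound with $\theta=p/(\ell m)$:

$$\int_Ie^{(a-\lambda)M}dM+p\lambda\ \ge\ \ell e^{(a-\lambda)m}+p\lambda\ \ge\ ap+\ell\,h\Big(\frac p{\ell m}\Big). \tag{3.4}$$

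In the first bracket, $\ell=1/2$, $m=3/4-t$, and $p=3/8-\Pi(t)$. The argument of $h$ is

$$\theta_1=1+tz,\qquad\text{where } z=\frac{6t-1}{6-8t}\in\big[-\tfrac16,1\big].$$

Write $\theta_1=(1-2t)\cdot1+2t(1+z/2)$, and note that $1+z/2\in[11/12,3/2]$. Concavity gives $h(\theta_1)\ge1-0.218\,t$.

In the second bracket, $\ell=t$, $m=1-u-t/2$, and $p=\Pi(t)$. The argument $\theta_2$ of $h$ satisfies

$$\frac12\le\frac{9-6t}{16-8t}\le\theta_2\le\frac{9-6t}{8-8t}\le\frac32.$$

Hence $h(\theta_2)\ge0.846$.

The two values of $p$ sum to $3/8$, and $3a/8=5/16$. By (3.4), the whole expression is at least

$$\Big(\frac9{16}-\frac{3t}4\Big)+\frac5{16}+\Big(\frac12-0.109\,t\Big)+0.846\,t=1.375-0.013\,t\ge1.368.\qquad\square$$

## 3.4 Results

**Theorem 6.** *Every sparc scheme $P$ satisfies*

$$\tau_k(P)\ge\frac97\Big(1-\frac{\mu(P)}2\Big)-O(k^{-1/3}\log k).$$

*Proof.* Let $X=X_A+(X_B+X_C)/1.368$. Since $0.76/1.368=5/9$, inequality (3.1) gives $\mathrm E[X]\le14\tau/9$.

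We always have $X_A\ge1$. Suppose that neither vertex 1 nor vertex 2 is last, so that they receive two distinct uniformly random slices.

- If both slices are shallow, the middle of their edge goes to the last vertex. Then $X_A\ge2$.
- If both are deep, Lemmas 3, 4, and 5 give $\mathrm E'[X]\ge2-2\varepsilon\lambda'-O(k^{-1/3}\log k)$.
- The remaining case has probability $\mu(P)$, and in it $X\ge1$.

Averaging and using (3.2), we obtain $\mathrm E[X]\ge2-\mu(P)-O(k^{-1/3}\log k)$. Comparing the two bounds on $\mathrm E[X]$ proves the theorem. □

Combining this with (2.1) and Theorem 1 gives our first result.

**Corollary 7.** *Every ball/corner scheme has maximum density at least $9/7-O(k^{-1/3}\log k)$. For all sufficiently large $k$, no ball/corner scheme is optimal, and any optimal sparc scheme must have $\mu(P)>0.01$.*

# Chapter 4: Schemes with Few Slice Distances

If a sparc has few distinct distances, there are many scales at which it seldom captures points through their small coordinates. In this chapter, we first bound the density in terms of the capture probability at one scale. We then choose the scale.

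## 4.1 A bound at one scale

For $1\le N\le k-2$, let $q_N$ be the probability that some vertex among $3,\dots,N+2$ precedes the follower and has distance at most $1/N$.

**Lemma 8.** *Every sparc scheme satisfies $\tau\ge\sqrt2\,(1-2/k-q_N)$.*

*Proof.* For $m\in(0,1)$, let $L_m$ be the segment with $x_1+x_2=m$ and $x_3=\dots=x_{N+2}=(1-m)/N$. It has length $m$. Let $Y$ be the number of cut points on $L_m$, integrated over $m$. Then $\mathrm E[Y]\le\tau/2$.

Next define

$$w(x)=\max\big(2-\sqrt2,\ 1-\sqrt2\min(x,1-x)\big).$$

Let $Z$ be the sum of $w(x_1)$ over the cut points of the edge from $e^1$ to $e^2$. Then $\mathrm E[Z]\le\tau\int_0^1w=\tau/\sqrt2$, so

$$\mathrm E[Z+\sqrt2\,Y]\le\sqrt2\,\tau. \tag{4.1}$$

With probability at least $1-2/k-q_N$, neither vertex 1 nor vertex 2 is last and the event defining $q_N$ fails. Then no other vertex captures a point of any $L_m$ before the follower is processed. The leader cuts $L_m$ for $m\in(t,1)$. The follower cuts it, at a different point, for $m\in(u,\min(1,t+u))$. Thus

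$$Y\ge\min(1,\ 2-t-u).$$

If $t+u\le1$, then $Y\ge1$ and $Z\ge2-\sqrt2$. If $t+u>1$, both slices cut the edge, so

$$Z\ge w(t)+w(u)\ge2-\sqrt2\,(2-t-u).$$

In both cases $Z+\sqrt2\,Y\ge2$. The lemma follows from (4.1). □

## 4.2 Results

**Theorem 9.** *Let $k\ge4$ and $J=\lfloor\log_2(k-2)\rfloor$. If a sparc scheme $P$ uses at most $r$ distances, then for every integer $b\ge0$,*

$$\tau_k(P)\ge\sqrt2\,\Big(1-\frac2k-\frac{r(b+3)}J-2^{1-b}\Big).$$

*In particular, $r=o(\log k)$ implies $\tau_k(P)\ge\sqrt2-o(1)$, and any fixed density below $\sqrt2$ requires $r=\Omega(\log k)$.*

*Proof.* Given the sequence of distances, let $g(\delta)$ be the conditional probability that vertex 3 precedes vertex 1 and has distance at most $\delta$. For $1\le j\le J$, put $W_j=2^jg(2^{-j})$. Lemma 2 gives $\mathrm E[W_j]\le\tau\le2$. A union bound gives

$$q_{2^j}\le\mathrm E[\min(1,2W_j)].$$

The function $g$ takes at most $r$ nonzero values. Among the indices $j$ that share one value, the numbers $W_j$ are distinct terms of a geometric progression with ratio 2. The terms with $W_j\le1/2$ contribute at most 2 to $\sum_j\min(1,2W_j)$. At most $b+1$ terms lie in $(1/2,2^b]$. Hence

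$$\sum_{j=1}^J\min(1,2W_j)\le r(b+3)+\big|\{j:W_j>2^b\}\big|.$$

By Markov's inequality, the last term has expectation at most $2^{1-b}J$. So some $j$ has $q_{2^j}\le r(b+3)/J+2^{1-b}$, and Lemma 8 applies. The final statements follow by taking $b$ to be a sufficiently large constant. □

For evenly spaced distances, the barrier persists much longer.

**Theorem 10.** *For $k\ge3$, every mixture $P$ of uniform sparc ranges at discretization level $d$ satisfies*

$$\tau_k(P)\ge\sqrt2\,\Big(1-\frac{d+2}{k-2}\Big).$$

*Proof.* Take $N=k-2$. A distance can be at most $1/N$ only if the common offset is at most $1/N$. So $q_N\le d/(k-2)$, and Lemma 8 applies. □

The objective value of Shin's linear program is at least the maximum density of the scheme it outputs [12, Theorem 6]. For large $k$, the program therefore cannot match 1.2787 unless $d\ge k/11$. At that level it has at least $(k/11)^{k-1}$ variables.

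# Chapter 5: A Scheme with Logarithmically Many Distances

In this chapter, we show that the logarithm in Theorem 9 cannot be improved. We start from the mixture of independent slices and corner cuts used by Karger et al. [10]. We then impose a shared offset as in [12], but on a geometric grid.

## 5.1 The scheme

Let $\gamma=1/1000$. Divide $(0,1/2]$ into half-open intervals with endpoints $0$ and $\frac12(1+\gamma)^{-j}$ for $j=0,1,\dots$, stopping at the first such value that is at most $\gamma/k$. There are $O(\log k)$ intervals.

Order the vertices uniformly at random, and choose the distances as follows.

1. With probability $24/37$, draw one uniform $\theta\in(0,1]$. Each vertex independently picks an interval $(c,c']$ with probability $2(c'-c)$ and uses the distance $c+\theta(c'-c)$.
2. With probability $13/37$, all vertices use one distance, uniform in $(1/2,1]$.

The first case gives a ball sparc, and the second gives a corner sparc.

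## 5.2 Results

**Theorem 11.** *For every $k\ge3$, this ball/corner scheme uses $O(\log k)$ distances and has maximum density at most 1.36.*

*Proof.* It suffices to consider segments parallel to an edge of the simplex [10, Section 2.2]. By symmetry, suppose that only $x_1$ and $x_2$ vary. Every cut point lies on the slice of the vertex that captures it, and that vertex is 1 or 2. We bound the rate of such cuts at each point $x$.

Consider the first case of the scheme. Each distance is uniform in $(0,1/2]$. Let $x_j^-$ be the largest grid endpoint not exceeding $x_j$. With probability $2x_j^-$, vertex $j$ picks an interval that ensures $\rho_j\le x_j$ whatever the value of $\theta$.

Generate the order from independent uniform times in $[0,1]$, and condition on the time $s$ of vertex $i$. The rate $r_i$ at which $i$ cuts the segment at $x$ is zero if $x_i>1/2$. Otherwise

$$r_i\le2\int_0^1\prod_{j\ne i}(1-2s\,x_j^-)\,ds. \tag{5.1}$$

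In particular, $r_i\le1$ if some other coordinate is at least $1/2$.

If $x_1>1/2$ or $x_2>1/2$, then $r_1+r_2\le1$, while the second case cuts at rate at most 2. The total rate is at most $24/37+26/37=50/37$.

At almost every other point, the second case contributes nothing. If some $x_j$ with $j\ge3$ exceeds $1/2$, then $r_1+r_2\le2$ and the total rate is at most $48/37$.

It remains to treat points whose coordinates are all at most $1/2$. There $x_j-x_j^-\le\gamma x_j+\gamma/k$, so $\sum_j(x_j-x_j^-)\le2\gamma$. Replacing each $x_j^-$ by $x_j$ changes the right side of (5.1) by at most $4\gamma$. Put $z=2(1-x_1-x_2)$, and use $1-v\le e^{-v}$ for the factors with $j\ge3$. We get

$$r_1+r_2\le2I(z)+8\gamma,\qquad I(z)=\int_0^1(2-2s+sz)\,e^{-sz}\,ds.$$

For $0\le z\le1$, the inequality $e^{-v}\le1-v+v^2/2$ gives

$$I(z)\le1+\frac z6-\frac{z^2}4+\frac{z^3}8\le\frac{25}{24},$$

because this cubic has derivative $\frac38(z-\frac23)^2\ge0$. For $z\ge1$,

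$$I'(z)=\int_0^1s\,\big(s(2-z)-1\big)e^{-sz}\,ds\le0.$$

So $I(z)\le25/24$ throughout. The total rate is at most $\frac{24}{37}\big(\frac{25}{12}+8\gamma\big)<1.36$. □

# Chapter 6: Conclusion

We have shown that the best ball/corner scheme has maximum density between $9/7-o(1)$ and 1.36. The structure that is optimal for three terminals is therefore not optimal for many terminals. We have also shown that a sparc scheme needs logarithmically many distinct distances to improve on $\sqrt2$ by a constant, and that this many are enough.

## 6.1 Future work

We have not settled Shin's conjecture. If it holds, then for large $k$ an optimal sparc scheme must use $\Omega(\log k)$ distances. It must also, with constant probability, combine a constant fraction of deep slices with a constant fraction of shallow ones.

Such mixed sparcs are what escapes Theorem 6. They can occur even in the form observed in [10, 12], where the cuts other than corner cuts have all distances below $2/3$. Our families B and C charge vertices 1 and 2 only for deep slices. To refute the conjecture, it would suffice to find weighted segments that also charge mixed pairs while keeping the ratio above 1.2787.

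It would also be interesting to find the smallest $k$ for which ball/corner schemes are not optimal.
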